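\documentclass[aps,prx,onecolumn,notitlepage,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bs}{\bm\sigma}
\newcommand{\tJ}{\tilde J}

\begin{document}

\title{A sharp criterion for the robustness of infinite-temperature thermalization\\ to collective constraints of arbitrary strength in long-range random spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nosov and Khaymovich proposed that soft constraints cannot destroy the delocalization of typical many-body states. We settle this question for collective constraints in a class of long-range spin models at infinite temperature. The $N$ spins have bounded local interactions and independent random couplings $\bs_m\cdot\Delta\bs_n$ of size $\tJ/\sqrt N$ between all pairs, with $\tJ>0$ fixed as $N\to\infty$. The constraint is any permutation-symmetric Hamiltonian, with no bound on its norm; an example is a mean hopping amplitude of any size. If the matrix $\tr\Delta-\Delta$ is definite, as it is for hopping, then site- and disorder-averaged local correlations relax in time average and weak eigenstate thermalization holds, uniformly in the constraint. If it is not definite, a constraint can make both statements fail. When moreover $\Delta\ge0$ and the local terms are on-site fields, the relaxation in the definite case obeys a power-law bound at every time. The relaxation time is bounded in terms of the width of the coupling distribution and the local energy scale, and the bound does not involve the mean. The proof replaces the constraint by classical rotations of all spins and then analyzes the resulting self-consistent noise without assuming that its correlations decay.
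\end{abstract}
\maketitle

\section{Introduction}

Constraints are one of the ways in which an isolated quantum system can escape the eigenstate thermalization hypothesis (ETH)~\cite{ETH}. In long-range systems they arise from correlations between couplings. If all hopping amplitudes equal $j^0$, the hopping term depends only on the total spin. For large $j^0$ it separates the Hilbert space into blocks divided by high barriers. Together with on-site disorder it gives the integrable Richardson--Gaudin model~\cite{Gaudin}, whose one-particle bulk states are localized or critical~\cite{NKK}.

Nosov and Khaymovich~\cite{NK} softened this constraint by adding independent fluctuations, $j_{mn}=j^0+\tilde j h_{mn}$. For one particle they found that delocalization is decided by $\tilde j$ alone, even when $j^0\gg\tilde j$. They argued by analogy that soft constraints should also leave infinite-temperature many-body states delocalized. They left open the interacting problem with both a mean and a dispersion of the couplings.

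The analogy is not automatic. For one particle the mean is a perturbation of rank one. At infinite temperature it is a fluctuating quantum field of size $j^0\sqrt N$ that acts on every spin. Strong collective couplings are associated with shielding~\cite{SBC} and with numerically observed failures of ETH~\cite{SHU,CMR}. The bound of Ref.~\cite{YL} gives a diverging scrambling time only for $j^0\ll N^{-1/2}$. Weak ETH is known for translation-invariant short-range systems~\cite{Mori}. ETH estimates for a general Hamiltonian are known when the perturbation is a full Wigner matrix~\cite{CEH}, that is, an $N$-body interaction. For dense two-body couplings there is a dynamical mean-field theory, derived heuristically and solved numerically~\cite{BM,DMFT}. These results do not cover a constraint of unbounded strength with a two-body random perturbation.

Here we allow every permutation-symmetric constraint, of any strength and any body order, and determine exactly which random couplings thermalize the system in the presence of all of them. Random hopping does, so the proposal of Ref.~\cite{NK} holds for the many-body version of its model with $\tilde j=\tJ/\sqrt N$ and any $j^0$. Random couplings with dipolar anisotropy do not, so the proposal is false as a general principle. For hopping with on-site disorder we also obtain decay at every late time, which excludes revivals that a time average would miss.

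Two ideas are used. Rotation-invariant observables commute with every collective constraint, and this suffices to replace the constraint by a classical protocol of global rotations. The protocol is unknown and may be arbitrarily rough, so neither energy conservation nor a golden-rule approximation is available afterwards. What survives is self-consistency: a typical spin has the same time covariance as the noise that drives it. We show that this forces relaxation.

Section~\ref{sec:models} defines the models and Sec.~\ref{sec:results} states the results. The constraint is eliminated in Sec.~\ref{sec:trick}, and relaxation is proved in Sec.~\ref{sec:self}. The appendices contain the non-thermalizing examples and the large-$N$ estimates.

\section{Models}\label{sec:models}

Fix an integer $k\ge1$, numbers $0<\tJ\le W$, and a real symmetric $3\times3$ matrix $\Delta$ of norm at most one. For each $N$, place $N$ spins $1/2$ on a graph of degree at most $k$. A \emph{local family} $A=(A_m)_{m\le N}$ consists of deterministic, uniformly bounded Hermitian operators, with $A_m$ acting on $m$ and its neighbors. We study
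\begin{equation}\label{eq:H}
H=H_c+H_1,\qquad H_1=\sum_m\Phi_m+\frac{\tJ}{\sqrt N}\sum_{m<n}h_{mn}\,\bs_m\cdot\Delta\bs_n .
\end{equation}
The $h_{mn}=h_{nm}$ are real i.i.d.\ variables with a fixed law of zero mean, unit variance and finite moments, and $h_{nn}=0$. The local family $\Phi$ satisfies $\sum_{m:\,n\in\operatorname{supp}\Phi_m}\|\Phi_m\|_\infty\le W$ for each $n$. It may describe on-site disorder, a localized chain, or finite barriers between configurations.

The \emph{constraint} $H_c$ is any Hermitian operator that commutes with all permutations of the sites. It may depend on $N$ arbitrarily and on the realization $h$ measurably. The choice $\Delta={\rm diag}(1,1,0)$ includes
\begin{equation}\label{eq:hop}
H=\sum_n\varepsilon_n\sigma^z_n+\sum_{m<n}\big(j^0+\tilde jh_{mn}\big)\big(\sigma^x_m\sigma^x_n+\sigma^y_m\sigma^y_n\big),\qquad \tilde j=\tJ/\sqrt N,
\end{equation}
with arbitrary $j^0=j^0(N)$. The one-particle sector of \eqref{eq:hop} is the Rosenzweig--Porter model with partial correlations of Ref.~\cite{NK} at $\tilde\gamma=1$ and any $\gamma_0$.

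Let $\tau=2^{-N}{\rm Tr}$ and $\|X\|_p=\tau(|X|^p)^{1/p}$. For families of random operators put
\[
\la A,B\ra=\frac1N\sum_m\E\,\tau(A_m^\dagger B_m),\qquad \|A\|^2=\la A,A\ra .
\]
Throughout, $O$ and $O'$ are local families with operator norms at most one, and $O_m$ has zero partial trace over the site $m$. Memory is measured by
\begin{equation}
C_N(t)=\la O',e^{iHt}Oe^{-iHt}\ra,\qquad q_N=\frac1N\sum_m\E\,2^{-N}\sum_E|\la E|O_m|E\ra|^2 ,
\end{equation}
where $|E\ra$ runs over any orthonormal eigenbasis of $H$. Weak ETH means $q_N\to0$.

\section{Intuitive guess and main results}\label{sec:results}

The mean in \eqref{eq:hop} spreads the spin frequencies over a range $W+|j^0|\sqrt N$. A golden-rule estimate then gives the relaxation rate $\tJ^2/(W+|j^0|\sqrt N)$, which vanishes when $j^0\gg\tilde j$. This guess overlooks that all spins precess together and so stay in resonance with each other.

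A fast common precession about an axis $\bm n$ does, however, average the coupling. What remains is an Ising term along $\bm n$ and a flip-flop term of amplitude $\frac12(\tr\Delta-\bm n\cdot\Delta\bm n)$. This suggests the two parameters
\begin{equation}
\Gamma=\frac{\tJ^2}{W},\qquad \kappa=\min_{|\bm n|=1}\big|\tr\Delta-\bm n\cdot\Delta\bm n\big| .
\end{equation}
Thus $\kappa>0$ exactly when $\tr\Delta-\Delta$ is positive or negative definite. The first theorem says that this simple test decides the effect of all collective constraints. Below, $C$ denotes constants that depend only on $\kappa$.

\begin{theorem}\label{th:main}
{\rm(a)} Let $\kappa>0$. For every sequence of models \eqref{eq:H} and observables $O,O'$, and every $T\ge2/\Gamma$,
\begin{equation}\label{eq:main}
\limsup_{N\to\infty}\frac1T\int_0^T|C_N(t)|\,dt\le C\,[\ln(\Gamma T)]^{-1/9}.
\end{equation}
Moreover $q_N\to0$.

{\rm(b)} Let $\kappa=0$. There are on-site fields, constraints and single-spin observables $O=O'$ for which $C_N(t)\to1$ for every $t$, and $q_N\to1$.
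\end{theorem}

For $\Delta\propto{\rm diag}(1,1,\Delta_z)$, thermalization is therefore robust if and only if $\Delta_z>-1$.

\begin{theorem}\label{th:point}
Let $\kappa>0$ and $\Delta\ge0$, and let each $\Phi_m$ act only on the site $m$. For every sequence of such models, with arbitrary constraints, and every $t>0$,
\begin{equation}
\limsup_{N\to\infty}|C_N(t)|\le C\,(\Gamma t)^{-1/7}.
\end{equation}
\end{theorem}

Since the sequences are arbitrary, a supremum over $H_c$ may be taken before the limit $N\to\infty$. In particular, both bounds apply to \eqref{eq:hop}, where $\kappa=1$, however fast $j^0/\tilde j$ diverges. The fluctuations cannot be dropped: Appendix~\ref{app:ex} shows that at $\tilde j=0$ the model \eqref{eq:hop} with equally spaced $\varepsilon_n$ keeps local memory for every $j^0$. That appendix also proves Theorem~\ref{th:main}(b).

\section{Rotation averaging trick}\label{sec:trick}

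In Ref.~\cite{NK} the large mean is removed by a matrix inversion. We remove it by symmetry.

For $g\in SU(2)$ write $gX$ for the conjugation of $X$ by $g^{\otimes N}$. For a probability measure $\theta$ on $SU(2)$ let $H_\theta=\int gH_1\,d\theta(g)$ and $L_\theta=i[H_\theta,\cdot\,]$. We write $L_g$ when $\theta$ is a point mass. The operator $H_\theta$ has the same form as $H_1$, with the same $W$, and with $\Delta$ replaced by an average $\Delta_\theta$ of rotated copies.

A \emph{protocol} is a measurable map $t\mapsto\theta_t$ that does not depend on $N$ or $h$. Its Heisenberg evolution is defined by $\frac d{dt}\alpha^\theta_t(X)=\alpha^\theta_t(L_{\theta_t}X)$ and $\alpha_0^\theta={\rm id}$. It does not contain $H_c$.

\begin{theorem}\label{th:transfer}
Fix $T$. For any $\Delta$, every sequence of models \eqref{eq:H} has a subsequence and a random continuous function $c_t(g)$ on $[0,T]\times SU(2)$ with the following properties.

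{\rm(i)} $\limsup_N|C_N(t)|\le\mathbf E\max_g|c_t(g)|$ for each $t\le T$, where $\mathbf E$ averages over $c$.

{\rm(ii)} Almost surely there are a rotation $g_0$ and a protocol $\theta$ such that
$c_t(g)=\lim_N\la g_0O',\alpha^\theta_t(gO)\ra$ for all $t$ and $g$.
\end{theorem}

We use the superposition principle~\cite[Thm.~7.1]{AT}. Let $\nu_t$, $0\le t\le T$, be weakly continuous probability measures on $\mathbb R^\infty$. Let $b_t$ be a Borel vector field with $\int\!\!\int|b^i_t|\,d\nu_tdt<\infty$ for each $i$. Suppose that $\frac d{dt}\int f\,d\nu_t=\int b_t\cdot\nabla f\,d\nu_t$ for smooth cylindrical $f$. Then $\nu_t$ is the law at time $t$ of a random continuous path solving $\dot y=b_t(y)$.

\begin{proof}
\emph{Step 1: the observables.} The functions $g\mapsto gH_1$ and $g\mapsto gO$ contain only representations of integer spin at most $k+1$. In a fixed real basis $\phi_i$ of the corresponding matrix elements, write $gH_1=\sum_i\phi_i(g)H^i$ and $gO=\sum_i\phi_i(g)O^i$. Let $\mathcal P$ be the real vector space whose basis consists of the words
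\[
i[H^{i_1},\dots i[H^{i_r},O^{i_0}]\dots].
\]
This space has countable dimension and does not depend on $N$. It contains $gO$, and rotations and all $L_\theta$ act on it. Each $A\in\mathcal P$ defines a Hermitian polynomial family in the sense of Appendix~\ref{app:poly}. Pass to a subsequence along which $\|A\|$ and $\la O',A\ra$ converge for all $A\in\mathcal P$, and call the first limit $|A|$.

\emph{Step 2: classical variables.} Let $\mathsf x(A)$ be the map $X\mapsto N^{-1}\sum_mA_mXO'_m$ on matrices. It is self-adjoint for the trace inner product. With $U=e^{-iHt}$ define
\begin{equation}\label{eq:moments}
\varphi^N_t(A^1,\dots,A^p)=\E\,\tau\big[U^\dagger\,\mathsf x(A^1)\cdots\mathsf x(A^p)U\big]
=\frac1{N^p}\sum_{m_1,\dots,m_p}\E\,\tau\big[U^\dagger A^1_{m_1}\cdots A^p_{m_p}U\,O'_{m_p}\cdots O'_{m_1}\big].
\end{equation}
Conjugation by $U$ preserves $\|\cdot\|_2$, whatever $H_c$ is. By Lemma~\ref{lem:fact} and the Cauchy--Schwarz inequality, \eqref{eq:moments} is symmetric in $A^1,\dots,A^p$ up to $o(1)$ and is bounded by $\prod_j|A^j|+o(1)$, uniformly in $t$.

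Any limit point is therefore a linear functional $\varphi$ on polynomials in commuting variables $x(A)$, which depend linearly on $A$. It is nonnegative on squares by self-adjointness, and $\varphi(x(A)^{2p})\le|A|^{2p}$. Repeated use of the Cauchy--Schwarz inequality shows that multiplication by $x(A)$ has norm at most $|A|$ for the inner product defined by $\varphi$. By the spectral theorem, $\varphi$ is integration against a probability measure on the compact set
\[
\mathcal X=\{x:\mathcal P\to\mathbb R\text{ linear},\ |x(A)|\le|A|\text{ for all }A\}\subset\mathbb R^\infty .
\]
The functions \eqref{eq:moments} may oscillate rapidly in $t$. Pass to a subsequence along which they all converge weak-$*$ in $L^\infty[0,T]$. The properties above are preserved by this limit, so we obtain such a measure $\mu_t$ for almost every $t$.

\emph{Step 3: the constraint drops out.} By Schur--Weyl duality, $H_c$ is a linear combination of the operators $g^{\otimes N}$. It therefore commutes with $\int g(A^1_{m_1}\cdots A^p_{m_p})\,dg$. Let rotations act on polynomials $P$ by $x(A)\mapsto x(gA)$, and let $L_\theta$ act as a derivation. Then exactly
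\begin{equation}\label{eq:exact}
\frac d{dt}\int\varphi^N_t(gP)\,dg=\int\varphi^N_t\big(g\,L_{g^{-1}}P\big)\,dg ,
\end{equation}
for any fixed ordering of the variables. The right side is bounded uniformly in $N$. Hence the rotation-averaged moments converge uniformly in $t$. Their limits are the moments of a weakly continuous family of measures $\nu_t$ on $\mathcal X$.

For almost every $t$, $\nu_t$ is the law of $y=x\circ g$, where $x$ has law $\mu_t$ and $g$ is an independent Haar rotation. Let $\theta(t,y)$ be a Borel version of the conditional law of $g^{-1}$ given $(t,y)$. The limit of \eqref{eq:exact} reads
\[
\frac d{dt}\int P\,d\nu_t=\int (L_{\theta(t,y)}P)(y)\,d\nu_t(y).
\]
Polynomials are $C^1$-dense on cubes, so this holds for all smooth cylindrical functions. The superposition principle gives a random path $y_t\in\mathcal X$ with marginals $\nu_t$ that satisfies
\begin{equation}\label{eq:path}
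\frac d{dt}y_t(A)=y_t(L_{\theta_t}A),\qquad \theta_t=\theta(t,y_t).
\end{equation}
Put $c_t(g)=y_t(gO)$. For a fixed $t$, any limit point of $\varphi^N_t$ is a measure whose rotation average is $\nu_t$. Since $C_N(t)=\varphi_t^N(O)$ and the function $\max_g|x(gO)|$ is invariant, (i) follows.

\emph{Step 4: identification of the path.} At $t=0$, Lemma~\ref{lem:fact} factorizes \eqref{eq:moments}. Hence $y_0(A)=\lim_N\la g_0O',A\ra$ for some rotation $g_0$. Fix a path and its protocol. The functions $\la g_0O',\alpha_t^\theta A\ra$ are equi-Lipschitz in $t$, and each limit point is a solution of \eqref{eq:path} in $\mathcal X$ that starts at $y_0$.

It remains to show that such a solution is unique. Suppose two solutions agree at $t_0$, and let $A$ have weight at most $s$. Iterating \eqref{eq:path} $r$ times and using Lemma~\ref{lem:growth}, their difference at $A$ and time $t$ is at most
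\[
2|A|\,\frac{(C_1|t-t_0|)^r}{r!}\prod_{j<r}(s+jk).
\]
This tends to zero as $r\to\infty$ when $|t-t_0|<1/(C_1k)$, a time that does not depend on $A$. Finitely many such steps cover $[0,T]$, which proves (ii).
\end{proof}

\section{Self-consistent calculation of correlations}\label{sec:self}

We now prove relaxation for an arbitrary protocol. In this section $X(t)=\alpha^\theta_t(X)$ and $\Delta_t=\Delta_{\theta_t}$. Changing the signs of $\Delta$ and $h$ if necessary, we have $\tr\Delta-\Delta\ge\kappa$. This inequality is preserved by rotations and averages, so
\begin{equation}\label{eq:kappa}
\tr\Delta_t-\Delta_t\ge\kappa\quad\text{for all }t .
\end{equation}
By Lemma~\ref{lem:heis} we may take the $h_{mn}$ to be Gaussian.

\subsection{Self-consistent noise}

Fix a time interval $[0,L]$ with $\Gamma L\ge1$. Write $\Delta_t=\mathsf a_t^{T}\mathsf b_t$. For Theorem~\ref{th:main} take $\mathsf a_t=1$ and $\mathsf b_t=\Delta_t$. For Theorem~\ref{th:point} take $\mathsf a_t=\mathsf b_t=\Delta_t^{1/2}$.

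The letters $x=(t,c)$ and $y=(t',c')$ now denote points of $\mathcal I=[0,L]\times\{1,2,3\}$. Put
\[
S_m(x)=[\mathsf a_t\bs_m(t)]^c,\qquad V_m(x)=[\mathsf b_t\bs_m(t)]^c,\qquad K(x,y)=\la S(x),S(y)\ra .
\]
Both operators have norm at most one. The kernel $K$ defines a real positive trace-class operator on $L^2(\mathcal I)$.

Let $\xi$ be a centered Gaussian process on $\mathcal I$ with covariance $\tJ^2K$, independent of $h$. The \emph{auxiliary model at $m$} is obtained from $H_{\theta_t}$ by setting $h_{mn}=0$ for all $n$ and adding $\sum_c\xi(t,c)[\mathsf b_t\bs_m]^c$. The following lemma, proved in Appendix~\ref{app:cavity}, is the form of the mean-field theory of Ref.~\cite{DMFT} that we need.

\begin{lemma}\label{lem:cavity}
For local families $A,B$ and $t,t'\le L$, the number $\la A(t),B(t')\ra$ changes by $o(1)$ if, for each $m$, the operators $A_m,B_m$ are evolved in the auxiliary model at $m$.
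\end{lemma}

From now on we compute in the auxiliary models and omit the index $m$. Brackets and norms include the averages over $m$, $h$ and $\xi$, and integration over any free variables $x,y$. Define
\[
M=\frac K{K+\delta},\qquad\delta=\frac1{\tJ^2L},\qquad \rho^2=\frac1L\la S,(1-M)S\ra .
\]
The filter $M$ selects the functions of time along which the noise is strong. The number $\rho$ measures how much of the spin's motion lies outside them.

\begin{lemma}\label{lem:res}
$\rho^2\le C(\Gamma L)^{-2/3}+o(1)$.
\end{lemma}

\begin{proof}
Let $K'$ be the covariance of $S$ in the auxiliary models. Then $\tr K'=\tr K$, and $K'-K\to0$ in Hilbert--Schmidt norm by Lemma~\ref{lem:cavity}. The Hilbert--Schmidt norm of $M$ is bounded in $N$, so $L\rho^2=\tr[(1-M)K]+o(1)$.

Let $P$ project onto the functions $\mathsf a_tf(t)$, where $f$ is an $\mathbb R^3$-valued step function with steps of length $\ell\le L$. Since $(1-M)K\le\delta$ and $(1-M)K\le K$,
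\[
\tr[(1-M)K]\le\delta\,{\rm rank}\,P+\tr[(1-P)K]\le CL\big(\delta/\ell+\ell^2W^2\big).
\]
The last step uses $\|L_\theta\sigma^c\|\le CW$, which follows from \eqref{eq:H} and the independence of the $h_{mn}$. Take $\ell=(\Gamma L)^{-1/3}/W$.
\end{proof}

Let $D_y$ be the functional derivative with respect to $\xi(y)$. Duhamel's formula gives
\begin{equation}\label{eq:D}
D_yX(t)=\mathbf 1_{t'<t}\;i[V(y),X(t)] .
\end{equation}
For a Hermitian-matrix-valued function $u(x)$ of the noise, let $Du$ be the kernel $D_yu(x)$, and let $(Du)^T$ be the same kernel with $x$ and $y$ exchanged. All functions of the noise used below are Hermitian and bounded, with bounded derivatives. For such $u$ and $F$,
\begin{equation}\label{eq:ibp}
|\la Mu,DF\ra|^2\le\mathcal Q(u)\,\|F\|^2,\qquad
\mathcal Q(u):=L\la u,(1-M)u\ra+\la Du,(M\otimes M)(Du)^T\ra\ \ge0 .
\end{equation}
This is Gaussian integration by parts~\cite[Sec.~1.3]{Nualart}. Indeed, write $\xi=\tJ K^{1/2}w$, where $w$ has independent standard components $w_j$ in an eigenbasis of $K$. Put $z=\tJ^{-1}K^{1/2}(K+\delta)^{-1}u$ and $Y=\sum_j(w_j-\partial_j)z_j$. Then $\la Y,F\ra=\la Mu,DF\ra$ and $\|Y\|^2=\|z\|^2+\sum_{i,j}\la\partial_iz_j,\partial_jz_i\ra$. The double sum equals the second term of $\mathcal Q(u)$, and $\|z\|^2$ is at most the first.

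Finally let $\mathcal N_tX=\sum_c[S(t,c),[V(t,c),X]]$. Expand $X=X_0+\sum_c\sigma_m^c(t)X_c$, with coefficients that commute with $\bs_m(t)$. Then $\mathcal N_t$ annihilates $X_0$ and acts on the vector $(X_c)$ as $4(\tr\Delta_t-\Delta_t)$. It is thus self-adjoint, and \eqref{eq:kappa} gives
\begin{equation}\label{eq:coer}
\la X,\mathcal N_tX\ra\ge4\kappa\|X-X_0\|^2 .
\end{equation}

\subsection{Relaxation in time average}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
By Theorem~\ref{th:transfer} and Fatou's lemma, it suffices to bound $T^{-1}\int_0^T\max_g|c_t(g)|\,dt$ for each protocol. Choose measurably a rotation $g_t$ and a sign $\chi_t$ attaining the maximum. Put $Z(t)=\chi_t(g_tO)(t)$, and $Q_I=|I|^{-1}\int_IZ(t)\,dt$ for an interval $I$. The quantity to be bounded is at most $\limsup_N\|Q_{[0,T]}\|$.

Split an interval $I$ of length $L\ge1/\Gamma$ into $R$ equal parts $I_i$, and put
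\[
d_I^2=\frac1R\sum_i\|Q_{I_i}-Q_I\|^2=\frac1R\sum_i\|Q_{I_i}\|^2-\|Q_I\|^2 .
\]
We claim that
\begin{equation}\label{eq:scale}
\|Q_I\|^4\le C\big[d_I+R^{-1}+(\Gamma L)^{-1/3}\big]+o(1).
\end{equation}
These norms are built from two-point functions. We may therefore restart the evolution at the left end of $I$, take $I=[0,L]$, and use the auxiliary models. Write $Q=Q_I$ and $\eta=d_I+8/R$. Approximation by functions constant on each $I_i$ shows that
\begin{equation}\label{eq:bv}
\Big\|\frac1L\int_0^L\phi(t)\,[Z(t)-Q]\,dt\Big\|\le\eta
\end{equation}
whenever $|\phi|\le1$ and $\phi$ has total variation at most $4$.

Let $\psi(t)={\rm sgn}(t-L/2)$, $G(t)=L^{-1}\int_t^L\psi Z$ and $F=G(0)$. By \eqref{eq:bv},
\[
\|F\|\le\eta,\qquad\|G(t)-\omega(t)Q\|\le\eta,\qquad \omega(t)=\min(t,L-t)/L .
\]
By \eqref{eq:D}, $D_xF=i[V(x),G(t)]$. Choose $u(x)=i[S(x),Q]$. Then $\|u(x)\|_\infty\le2$ and $\|D_yu(x)\|_\infty\le8$, so $\mathcal Q(u)\le CL^2$. Also $(1-M)u=i[(1-M)S,Q]$ has norm at most $2\sqrt L\rho$, and $\|DF\|\le C\sqrt L$. Therefore \eqref{eq:ibp} gives
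\[
\la u,DF\ra\le CL(\eta+\rho).
\]
In the other direction, $Z(t)$ has no component $X_0$ at time $t$, so \eqref{eq:coer} gives
\[
\la u,DF\ra\ge\int_0^L\omega\,\la Q,\mathcal N_tQ\ra\,dt-CL\eta\ge4\kappa\int_0^L\omega\,\la Z(t),Q\ra^2dt-CL\eta .
\]
We have $\int\omega=L/4$, and \eqref{eq:bv} yields $L^{-1}\int\omega\la Z,Q\ra\ge\frac14\|Q\|^2-\eta$. The Cauchy--Schwarz inequality now gives $\|Q\|^4\le C(\eta+\rho)$. Together with Lemma~\ref{lem:res}, this proves \eqref{eq:scale}.

We may assume that $\Gamma T$ is large. Let $R$ be the largest integer with $R^{R+2}\le\Gamma T$. For $0\le j\le R$, split $[0,T]$ into $R^j$ equal intervals and let $e_j$ be the mean of $\|Q_I\|^2$ over them. Then $e_0\le\dots\le e_R\le1$, so $e_{j+1}-e_j\le1/R$ for some $j$. This difference is the mean of $d_I^2$ at level $j$. Averaging \eqref{eq:scale} at that level gives
\[
\|Q_{[0,T]}\|^4=e_0^2\le e_j^2\le CR^{-1/2}+o(1).
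\]
Since $R$ is of order $\ln(\Gamma T)/\ln\ln(\Gamma T)$, \eqref{eq:main} follows.

For the last assertion take $O'=O$. Time averaging with $H$ leaves diagonal matrix elements unchanged, so
\[
q_N\le\Big\|\frac1T\int_0^Te^{iHt}Oe^{-iHt}dt\Big\|^2\le\frac2T\int_0^T|C_N(t)|\,dt .
\]
Let $N\to\infty$ and then $T\to\infty$.
\end{proof}

\subsection{Relaxation at every time}

For white noise, one proves loss of memory by integrating by parts along a direction $u$ that depends only on the past~\cite{Bismut,HM}. The second term of $\mathcal Q(u)$ then vanishes, because $Du$ and $(Du)^T$ have disjoint supports. Our filter $M$ mixes the past with the future and spoils this. The first step below repairs it: if the motion of the spin passes through the filter, then so does the same motion cut off at a typical time.

\begin{proof}[Proof of Theorem~\ref{th:point}]
Let $L\ge1/\Gamma$ be the time in question. Here $S=V$, and in the auxiliary model the spin $m$ is decoupled from all the others. Its noise-averaged evolution acts on $\bs_m$ by a $3\times3$ matrix $\bar R_m$. Since $gO_m$ has zero partial trace over $m$, Theorem~\ref{th:transfer} and Lemma~\ref{lem:cavity} reduce the problem to bounding $N^{-1}\sum_m\|\bar R_m\|_\infty$. It is therefore enough to bound $\la X,F\ra$, where $F=X'(L)$ and $X_m,X'_m$ are deterministic traceless Hermitian $2\times2$ matrices of unit norm.

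\emph{Step 1: time cutoffs.} Put $\beta(t')=\|(1-M)^{1/2}\mathbf 1_{t>t'}S\|$, so that $\beta(0)^2=L\rho^2$. We claim that
\begin{equation}\label{eq:beta}
\int_0^L\beta(t')^2dt'\le CL^2\rho^2 .
\end{equation}
By \eqref{eq:D}, $DS=B_-+B_+$, where
\[
B_-(x,y)=\tfrac i2[S(y),S(x)],\qquad B_+(x,y)={\rm sgn}(t-t')\,B_-(x,y).
\]
The kernel $B_-$ is antisymmetric, $B_+$ is symmetric, and they have the same norm. The operator $\Pi=1-M\otimes M$ commutes with transposition. Hence the inequality $\mathcal Q(S)\ge0$ reads
\[
\la B_+,\Pi B_+\ra\le L^2\rho^2+\la B_-,\Pi B_-\ra .
\]
The kernel $B_-$ contains no time cutoff. From $\Pi\le(1-M)\otimes1+1\otimes(1-M)$ we get $\la B_-,\Pi B_-\ra\le6L^2\rho^2$. Thus $\la DS,\Pi\,DS\ra\le13L^2\rho^2$. Since also $\Pi\ge(1-M)\otimes1$,
\[
\int_0^L\sum_{c'}\big\|\big[S(t',c'),(1-M)^{1/2}\mathbf 1_{t>t'}S\big]\big\|^2dt'\le13L^2\rho^2 .
\]
The second entry of the commutator is a traceless $2\times2$ matrix. So \eqref{eq:coer} gives \eqref{eq:beta}.

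We use this in the following form. Let $f(x)=\mathbf 1_{t>t'}\Lambda_tS(x)$, where $\Lambda_t$ are random linear maps on matrices. Suppose that $\Lambda_{t'}$ and $L\dot\Lambda_t$ have norms at most $b$ in every realization. Then $f=\Lambda_{t'}\mathbf 1_{t>t'}S+\int_{t'}^L\dot\Lambda_r\mathbf 1_{t>r}S\,dr$, and the maps commute with $M$. Therefore
\begin{equation}\label{eq:slow}
\|(1-M)^{1/2}f\|\le b\big[\beta(t')+C\sqrt L\,\rho\big].
\end{equation}

\emph{Step 2: a direction that depends only on the past.} For $\lambda\ge1$ solve
\[
\dot X_t=-\frac\lambda L\,\mathcal N_tX_t,\qquad X_0=X,
\]
and put $u(x)=i[S(x),X_t]$. By \eqref{eq:coer}, $\|X_t\|_2\le e^{-4\kappa\lambda t/L}$ in every realization. By \eqref{eq:D},
\begin{equation}\label{eq:bismut}
\la u,DF\ra=\int_0^L\la\mathcal N_tX_t,F\ra\,dt=\frac L\lambda\la X-X_L,F\ra .
\end{equation}
The derivative $D_yX_t$ vanishes for $t\le t'$. For $t>t'$ it solves the same damped equation with the source $-(\lambda/L)(D_y\mathcal N_t)X_t$, whose norm is at most $C\lambda/L$. Hence $\|D_yX_t\|_2\le C$ and $\|\partial_tD_yX_t\|_2\le C\lambda/L$. Now
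\[
D_yu(x)=\mathbf 1_{t>t'}\Big(i\big[i[S(y),S(x)],X_t\big]+i[S(x),D_yX_t]\Big).
\]
Thus $u$, and $D_yu$ for each fixed $y$, have the form required in \eqref{eq:slow}, with $b=C\lambda$. Using \eqref{eq:beta} again, we obtain
\[
\|(1-M)^{1/2}u\|\le C\lambda\sqrt L\rho,\qquad\|((1-M)\otimes1)Du\|\le C\lambda L\rho,\qquad\|Du\|\le CL .
\]
We have $\la Du,(Du)^T\ra=0$ and $\Pi=(1-M)\otimes1+M\otimes(1-M)$. It follows that
\[
|\la Du,(M\otimes M)(Du)^T\ra|\le2\,\|Du\|\,\|((1-M)\otimes1)Du\|\le C\lambda L^2\rho .
\]
As $\rho\le\sqrt3$, this gives $\mathcal Q(u)\le C\lambda^2L^2\rho$. Write $u=Mu+(1-M)u$ in \eqref{eq:bismut}, and use \eqref{eq:ibp} and $\|DF\|\le C\sqrt L$. The result is
\[
|\la X,F\ra|\le e^{-4\kappa\lambda}+C\lambda^2\rho^{1/2}.
\]
Choose $\lambda=1+\kappa^{-1}\ln(\Gamma L)$. By Lemma~\ref{lem:res}, $\rho^{1/2}\le C(\Gamma L)^{-1/6}+o(1)$, and the theorem follows.
\end{proof}

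\section{Conclusion and discussions}

For the models \eqref{eq:H} at infinite temperature, robustness to all collective constraints is decided by a $3\times3$ matrix. A constraint can preserve no more local memory than a classical protocol of global rotations. Such a protocol can remove the flip-flop part of the random coupling exactly when $\tr\Delta-\Delta$ is not definite. In the definite case the system relaxes, with a bound on the relaxation time that is independent of the constraint. This is the many-body counterpart of the finding of Ref.~\cite{NK} that the width of the hopping distribution matters and its mean does not.

Several questions remain outside these results. We keep $\tJ$ fixed, so polynomially weaker fluctuations, $1<\tilde\gamma<2$ in the notation of Ref.~\cite{NK}, are not covered. Neither are power-law means of Burin--Maksimov type, which are not permutation symmetric. The statements concern averages over sites and eigenstates, so they allow a vanishing fraction of scarred states. We do not expect the exponents $1/9$ and $1/7$ to be optimal.

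\appendix

\section{Models that do not thermalize}\label{app:ex}

\subsection{Fully correlated hopping}

Take \eqref{eq:hop} with $\tilde j=0$ and $\varepsilon_n=Wn/N$, and put $b=j^0N/W$. The Gaudin operators
\[
G_n=\sigma^z_n+b\sum_{l\ne n}\frac{\bs_n\cdot\bs_l}{n-l}
\]
commute with $H$~\cite{Gaudin} and satisfy $\|G_n\|_2^2\le1+\pi^2b^2$. For $n\ge2$ let $O_n=(\sigma_n^z+b\,\bs_n\cdot\bs_{n-1})/(1+3|b|)$. Projecting on $G_n$, as in Mazur's inequality~\cite{Mazur}, gives for every $T$ and $j^0$
\[
\Big\|\frac1T\int_0^TO_n(t)\,dt\Big\|_2^2\ge\frac{(1+3b^2)^2}{(1+3|b|)^2(1+\pi^2b^2)}\ge\frac3{4\pi^2}.
\]

\subsection{Proof of Theorem~\ref{th:main}(b)}

The construction is the magic-angle decoupling of Lee and Goldburg~\cite{LG}; see Ref.~\cite{CYL} for averaging by global pulses in general. Choose a unit vector with $\bm n\cdot\Delta\bm n=\tr\Delta$. Put $O_m=\bm n\cdot\bs_m$, $\Phi_m=\varepsilon_mO_m$ and $H_c=B\sum_mO_m$. The part of $H_1$ that is block diagonal with respect to $H_c$ is its average over rotations about $\bm n$:
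\[
\bar H_1=\sum_m\varepsilon_mO_m+\frac{\tJ\tr\Delta}{\sqrt N}\sum_{m<n}h_{mn}O_mO_n .
\]
For each $h$, its spectrum is simple for almost every $\varepsilon\in[-W,W]^N$. By Fubini's theorem we can fix $\varepsilon$ so that the spectrum is simple almost surely.

Let $B\to\infty$ at fixed $N$ and $h$. By degenerate perturbation theory, the eigenvectors of $H$ converge to the joint eigenvectors of the $O_m$. Dominated convergence gives $B=B_N$ with $q_N\ge1-1/N$. The off-diagonal matrix elements of $O$ then have squared norm at most $1/N$, so $C_N(t)\ge1-2/N$ for all $t$. \qed

\section{Few-body expansions}\label{app:poly}

A \emph{polynomial family of size $s$} has the form
\[
P_m=\sum_{r\le s}\ \sum_{\Lambda,\,e_1,\dots,e_r}N^{-r/2}\,h_{e_1}\cdots h_{e_r}\,X_{m,\Lambda,e}.
\]
Here $\Lambda$ is a set of at most $s$ sites containing the \emph{root} $m$. The $e_i$ are pairs of sites in $\Lambda$, and $\Lambda$ is connected by these pairs together with the edges of the underlying graph. The deterministic operator $X_{m,\Lambda,e}$ acts on $\Lambda$ and has norm at most $s$. Local families are polynomial. Linear combinations and the maps $L_\theta$ preserve the class, with sizes bounded independently of $N$ and $\theta$.

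\begin{lemma}\label{lem:fact}
Take a finite product of polynomial families, each evaluated at one of the roots $m_1,\dots,m_p$, and average $\E\tau$ of it over the roots. The result is bounded in $N$. Up to $o(1)$, it is independent of the law of $h$ and equals the product over $i$ of the same average for the factors with root $m_i$, kept in their order. The bounds are uniform for a given number and size of the factors.
\end{lemma}

\begin{proof}
Expand the product. A term with $r$ factors $h$ vanishes unless each pair occurs at least twice, so it involves at most $r/2$ distinct pairs. Suppose the union of its sets $\Lambda$ has $c\le p$ connected components. Choose the sites along a spanning forest. The first site of a component has at most $N$ choices, as does a site reached through a pair $e_i$. A site reached through the graph has at most $k$ choices. There are thus $O(N^{c+r/2})$ such terms, each of size $O(N^{-p-r/2})$.

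Only terms with $c=p$, in which every pair occurs exactly twice, survive. In them different roots have disjoint sets of sites, so both $\E$ and $\tau$ factorize. The same count removes the disjointness restriction from the factorized expression.
\end{proof}

Applying the lemma to a squared difference shows that exchanging adjacent factors with different roots changes a product by $o(1)$ in mean square. It also shows that all averaged $L^p$ norms of a polynomial family are bounded. Events of vanishing probability therefore contribute $o(1)$ to these norms. This applies to the complement of the event $\Omega=\{\|h\|_\infty\le3\sqrt N\}$, where the norm is the operator norm of the matrix $h$~\cite{BY}.

An operator has \emph{weight} at most $s$ if it is a combination of Pauli strings that each act on at most $s$ sites. The next estimate is of the kind familiar from studies of operator growth~\cite{Parker,YL}.

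\begin{lemma}\label{lem:growth}
If $X$ has weight at most $s$, where $s\ge1$, then $L_\theta X$ has weight at most $s+k$. On $\Omega$ it satisfies $\|L_\theta X\|_2\le C_1s\|X\|_2$, with $C_1=C_1(k,W)$.
\end{lemma}

\begin{proof}
The first statement is clear. Test $L_\theta X$ against an operator $Y$ of weight at most $s+k$, with $\|X\|_2=\|Y\|_2=1$.

Let $\pi_m$ project onto the strings that meet the support of $\Phi_m$. The $m$th local term contributes at most $2\|\Phi_m\|_\infty\|\pi_mY\|_2\|\pi_mX\|_2$. By the Cauchy--Schwarz inequality, the sum over $m$ is at most $2W\sqrt{s(s+k)}$.

Write the random part as $\frac12\sum J_{pq}\sigma_p\sigma_q$, where $p$ and $q$ each label a site and a component. On $\Omega$, $\|J\|_\infty\le3\tJ$. Let $T_q=[\sigma_q,\cdot\,]$. Let $b_p$ delete $\sigma_p$ from a string that contains it and annihilate all other strings. Then $\frac12\{\sigma_p,\cdot\}=b_p+b_p^\dagger$, so the commutator with the random part is $\sum J_{pq}(b_p^\dagger T_q+T_qb_p)$. We have $\sum_p\|b_pX\|_2^2\le s$ and $\sum_q\|T_qX\|_2^2\le8s$, and likewise for $Y$ with $s+k$. This part therefore contributes at most $6\tJ\sqrt{8s(s+k)}$.
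\end{proof}

Let a superscript $(m)$ denote evolution under a protocol with $h_{mn}=0$ for all $n$.

\begin{lemma}\label{lem:heis}
Lemma~\ref{lem:fact} also holds for factors $A_m(t)$ and $A^{(m)}_m(t)$, where $A$ is a local family evolved under a protocol for a bounded time. Moreover $N^{-2}\sum_{m,n}\E\|A_n^{(m)}(t)-A_n(t)\|_2^2\to0$.
\end{lemma}

\begin{proof}
We use hypercontractivity~\cite{MO}: a Hermitian operator of weight at most $s$ satisfies $\|X\|_p\le(p-1)^{s/2}\|X\|_2$ for $p\ge2$. Evolve a Hermitian polynomial family $P$ of size $s$ for a time at most $t_0$, and truncate its Dyson series after $r$ terms. On $\Omega$, the $L^p$ norm of the remainder is at most
\[
\frac{(C_1t_0)^r}{r!}\,p^{(s+rk)/2}\prod_{j<r}(s+jk)\;\|P_m\|_2 .
\]
This tends to zero as $r\to\infty$ if $t_0<1/(C_1kp^{k/2})$, a condition that does not involve $s$. The evolution is an $L^p$ isometry, so we may repeat the step finitely many times.

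Thus $A(t)$ is approximated to any accuracy, in averaged $L^p$ norm and for large $N$, by a polynomial family of size independent of $N$. The same polynomials with $h_{mn}=0$ approximate the operators $A_n^{(m)}(t)$. H\"older's inequality gives the first assertion. For the second, the deleted terms are rooted at $n$ and have $m\in\Lambda$. They are negligible on average over $m$ and $n$ by the count in Lemma~\ref{lem:fact}.
\end{proof}

\section{Derivation of the self-consistent noise}\label{app:cavity}

\begin{proof}[Proof of Lemma~\ref{lem:cavity}]
Pass to the interaction picture with respect to the Hamiltonian with $h_{mn}=0$ for all $n$. In the original protocol the perturbation is
\[
\sum_c\hat\xi(t,c)\,V^{(m)}_m(t,c),\qquad\hat\xi(x)=\frac{\tJ}{\sqrt N}\sum_{n\ne m}h_{mn}S^{(m)}_n(x).
\]
In the auxiliary model $\hat\xi$ is replaced by $\xi$. Expand the four propagators in the two-point function in Dyson series. Average over the Gaussian row $(h_{mn})_n$, or over $\xi$, by Wick's theorem. In both models the odd orders vanish, and the term of order $r$ is bounded by a constant times $(12\tJ L)^r(r-1)!!/r!$. This bound is summable and independent of $N$. It therefore suffices to compare the two models for a fixed pairing and fixed times.

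In the original protocol, each contraction inserts two factors $S_n^{(m)}(x)$ and $S_n^{(m)}(y)$, with its own index $n$ averaged over the sites. By Lemma~\ref{lem:heis} we may drop the superscript from these factors and then factorize the trace, with total error $o(1)$. Each contraction becomes $\tJ^2K(x,y)$. What remains is the trace of the factors rooted at $m$, in their original order. This is the corresponding term of the auxiliary model.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ETH} J.~M.~Deutsch, Phys. Rev. A {\bf 43}, 2046 (1991); M.~Srednicki, Phys. Rev. E {\bf 50}, 888 (1994).
\bibitem{Gaudin} M.~Gaudin, J. Physique {\bf 37}, 1087 (1976); M.~C.~Cambiaggio, A.~M.~F.~Rivas, and M.~Saraceno, Nucl. Phys. A {\bf 624}, 157 (1997).
\bibitem{NKK} P.~A.~Nosov, I.~M.~Khaymovich, and V.~E.~Kravtsov, \emph{Correlation-induced localization}, arXiv:1810.01492.
\bibitem{NK} P.~A.~Nosov and I.~M.~Khaymovich, \emph{Robustness of delocalization to the inclusion of soft constraints in long-range random models}, arXiv:1904.11509.
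\bibitem{SBC} L.~F.~Santos, F.~Borgonovi, and G.~L.~Celardo, Phys. Rev. Lett. {\bf 116}, 250402 (2016).
\bibitem{SHU} S.~Sugimoto, R.~Hamazaki, and M.~Ueda, Phys. Rev. Lett. {\bf 129}, 030602 (2022).
\bibitem{CMR} F.~Caleca, F.~Mezzacapo, and T.~Roscilde, \emph{Breakdown of thermalization in quantum spin systems with long-range interactions}, arXiv:2610.15530.
\bibitem{YL} C.~Yin and A.~Lucas, \emph{Bound on quantum scrambling with all-to-all interactions}, arXiv:2005.07558.
\bibitem{Mori} T.~Mori, T.~N.~Ikeda, E.~Kaminishi, and M.~Ueda, \emph{Thermalization and prethermalization in isolated quantum systems: a theoretical overview}, arXiv:1712.08790, Sec.~4.7.
\bibitem{CEH} G.~Cipolloni, L.~Erd\H{o}s, and J.~Henheik, \emph{On a Rosenzweig--Porter-type model}, arXiv:2607.02446.
\bibitem{BM} A.~J.~Bray and M.~A.~Moore, J. Phys. C {\bf 13}, L655 (1980).
\bibitem{DMFT} T.~Gr\"a{\ss}er, P.~Bleicker, D.-B.~Hering, M.~Yarmohammadi, and G.~S.~Uhrig, \emph{Dynamic mean-field theory for dense spin systems at infinite temperature}, arXiv:2107.07821.
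\bibitem{AT} L.~Ambrosio and D.~Trevisan, \emph{Well-posedness of Lagrangian flows and continuity equations in metric measure spaces}, Anal. PDE {\bf 7}, 1179 (2014).
\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed. (Springer, 2006).
\bibitem{Bismut} J.-M.~Bismut, \emph{Large Deviations and the Malliavin Calculus} (Birkh\"auser, 1984).
\bibitem{HM} M.~Hairer and J.~C.~Mattingly, Ann. of Math. {\bf 164}, 993 (2006).
\bibitem{Mazur} P.~Mazur, Physica {\bf 43}, 533 (1969).
\bibitem{LG} M.~Lee and W.~I.~Goldburg, Phys. Rev. {\bf 140}, A1261 (1965).
\bibitem{CYL} S.~Choi, N.~Y.~Yao, and M.~D.~Lukin, Phys. Rev. Lett. {\bf 119}, 183603 (2017).
\bibitem{BY} Z.~D.~Bai and Y.~Q.~Yin, Ann. Probab. {\bf 16}, 1729 (1988).
\bibitem{Parker} D.~E.~Parker, X.~Cao, A.~Avdoshkin, T.~Scaffidi, and E.~Altman, Phys. Rev. X {\bf 9}, 041017 (2019).
\bibitem{MO} A.~Montanaro and T.~J.~Osborne, \emph{Quantum boolean functions}, Chicago J. Theor. Comput. Sci. {\bf 2010}, Article 1.
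\end{thebibliography}

\end{document}
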